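# Limits of Value Function Decomposition in Robust Decomposable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust decomposable Markov decision process (MDP) consists of $N$ small MDPs, called schools, that have uncertain transition probabilities and share a budget. Dimitrov, Dimitrov and Chukova bound its value from above by a sum of functions of one school each. We ask how far this bound can be improved by coupling more schools, for undiscounted, bounded rewards.

With two actions, unit costs and known transitions, no coupling is needed: the error over $T$ periods is at most $T^2\sqrt N$. With interval uncertainty, we construct instances with $O(\log N)$ periods and $\operatorname{polylog}N$ states per school in which coupling $N/\operatorname{polylog}N$ schools still leaves an error of $N/\operatorname{polylog}N$. Any linear architecture chosen without knowledge of the uncertainty sets needs $\exp(N/\operatorname{polylog}N)$ basis functions to do better on all of them.

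We also consider a fixed horizon $T\ge7$, with bounded numbers of actions and resources, a free action, and arbitrary finite state spaces. There, the worst-case number of schools that must be coupled for error $\varepsilon N$ lies between $\varepsilon^{-(2T-8)}$ and $\varepsilon^{-(2T-2)}$, up to logarithmic factors. No complexity assumptions are used.

*Keywords:* Markov processes, Approximate dynamic programming, Robust optimization, Lower bounds

## 1. Introduction

A school district that divides one budget among many schools faces an MDP with exponentially many states. Dimitrov, Dimitrov and Chukova (2014), henceforth DDC, study this problem when the effect of funding is known only through uncertainty sets. They give two upper bounds on the district's value, one from Lagrangian relaxation and one from approximate dynamic programming (ADP). Both replace the value function by a sum with one term per school. DDC do not bound the resulting error, and they close by asking about settings in which the value of a state depends on all schools jointly.

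The natural improvement is to add terms for pairs of schools, then triples, and so on. We show that joint dependence already arises in their model, with additive rewards, and that it can involve groups of nearly all sizes. Our contributions are the following.

1. We construct districts of small, two-action schools in which terms coupling $N/\operatorname{polylog}N$ schools leave an error of $N/\operatorname{polylog}N$.
2. We extend this to arbitrary bases of size $\exp(N/\operatorname{polylog}N)$, provided that the basis does not depend on the uncertainty sets.
3. For a fixed horizon $T\ge 7$, bounded numbers of actions and resources, a free action and unrestricted state spaces, we show that the coupling needed for error $\varepsilon N$ is $\varepsilon^{-2T+O(1)}$ in the worst case.

Section 2 describes the construction in words, and Section 3 reviews related work. Section 4 states the model and the theorems. Section 5 builds the districts, Section 6 proves the theorems, and Section 7 concludes.

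## 2. The Model

Each school is a *little MDP*, and the district is the *big MDP*. In every period the district chooses actions within its budget. An adversary, *nature*, then chooses a transition distribution for each school from that school's uncertainty set, and the schools move independently. As in the recursion of DDC, nature sees all states and actions before it chooses.

Our districts work as follows. In the first period some schools flip fair coins, producing a word $y$. Nature is then asked to prove that $y$ is far from a Reed–Solomon code. For almost every $y$ this is true, and nature holds the district's reward to zero. When $y$ is a codeword, nature's proof contains many inconsistencies, and the district collects a large reward by exposing them.

A function of few schools has the same mean on random codewords as on random words. An upper bound built from such functions must therefore charge for the large reward, although the district almost never receives it.

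The difficulty is to check a long proof in few periods, when schools have little memory and interact only through one budget. We use three devices:

- *Readers* each hold a few bits of the proof and compress them using challenges announced by nature.
- *Traders* let the district bet on the challenges, so that nature gains little by choosing them with care.
- *Audits* use the budget to reward the district when nature announces different challenges to different schools.

## 3. Related Work

Adelman and Mersereau (2008) compare the Lagrangian and ADP bounds for known transitions, and Brown and Zhang (2023) explain why the two are usually close. Hu and Frazier (2017) and Brown and Smith (2020) show that the Lagrangian bound is asymptotically tight for finite horizons. Appendix A recalls a version of this benchmark.

Bertsimas and Niño-Mora (2000) introduce a hierarchy of relaxations for restless bandits whose $k$th level couples $k$ projects. Guestrin et al. (2003) use basis functions of small scope in factored MDPs. The hierarchy below is the robust counterpart of these approaches.

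Delgado et al. (2011) fit basis functions to factored MDPs with imprecise probabilities. Schnitzer et al. (2025) relax the product uncertainty sets that appear in a single robust Bellman update. Both papers are algorithmic. We know of no earlier lower bound on the order or size of the basis needed for robust decomposable MDPs.

Allender et al. (2002) give the closest negative result. Under a complexity assumption, they show that value functions of some factored MDPs have no succinct approximation. Their state variables interact through the transitions. Our result is limited to linear architectures, but it is unconditional, and our schools interact only through the budget.

Several tools are borrowed:

- The use of $k$-wise independence against low-degree upper approximations is standard; see Bazzi (2009).
- The readers restrict a polynomial one variable at a time, as in Lund et al. (1992) and Babai et al. (1991).
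- The traders use the four-wise independent signs of Alon et al. (1986) and the fourth moment method of Berger (1997).
- The bound for arbitrary bases adapts the spectral method for rank lower bounds (Krause, 1996).
- The upper bound uses the sparsification of mixed strategies due to Althöfer (1994) and Lipton and Young (1994), and the shift by constants of de Farias and Van Roy (2003).

## 4. Mathematical Formulation of the Model

### 4.1. Notation

School $i\in\{1,\dots,N\}$ has a finite state set $\mathcal S_i$, finite action sets $\mathcal A_i(s)$, and rewards $r_i(s,a)\in[-1,1]$. Its transition distribution lies in a nonempty compact set $\mathbb P^i_{s,a}$. In period $t$ an action costs $C^i_t(s,a)\in\mathbb R^m_{\ge0}$, and the budget is $\boldsymbol b_t\in\mathbb R^m_{>0}$. Every state has a zero-cost action in every period.

There are $T$ decision periods, no discounting, and a known initial state $\boldsymbol s_1$. Let $\bar{\boldsymbol A}_t(\boldsymbol s)$ be the set of joint actions within budget. The robust Bellman operator is

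$$
(\mathcal B_tW)(\boldsymbol s)=\max_{\boldsymbol a\in\bar{\boldsymbol A}_t(\boldsymbol s)}\Big[\sum_i r_i(\boldsymbol s[i],\boldsymbol a[i])+\min_{p^i\in\mathbb P^i_{\boldsymbol s[i],\boldsymbol a[i]}\ \forall i}\ \sum_{\boldsymbol u}W(\boldsymbol u)\prod_i p^i[\boldsymbol u[i]]\Big].
$$

The value functions are $V_{T+1}=0$ and $V_t=\mathcal B_tV_{t+1}$. They are the values of the perfect-information game between the district and nature, so either player may use history-dependent or randomized strategies when we bound them.

A district is *simple* if it has the following form:

- There is one resource, $N$ is even, and the budget is $N/2$ in every period.
- Every state has two actions: *fund* at cost 1 and *do not fund* at cost 0.
- Every uncertainty set is given by intervals on the transition probabilities.

### 4.2. Approximating the big MDP

Let $\Phi$ be a linear space of functions on the joint states that contains the constants. Define

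$$
H_\Phi=\inf\{W_1(\boldsymbol s_1):\ W_t\in\Phi,\ \ W_t\ge\mathcal B_tW_{t+1}\ \ (1\le t\le T),\ \ W_{T+1}=0\}. \tag{1}
$$

The operators are monotone, so every feasible sequence satisfies $W_t\ge V_t$. Hence $\operatorname{Gap}(\Phi)=H_\Phi-V_1(\boldsymbol s_1)$ is nonnegative.

Let $\Phi_k$ be the span of all functions that depend on at most $k$ schools. Then $H_{\Phi_1}$ is the ADP bound in Appendix A of DDC. Their Lagrangian value functions are feasible for it, for any nonnegative multipliers. At the other end, $\operatorname{Gap}(\Phi_N)=0$.

For simple districts with known transitions, $\operatorname{Gap}(\Phi_1)\le T^2\sqrt N$ (Appendix A below). Our first theorem shows what uncertainty changes.

**Theorem 4.1.** *There is a constant $\kappa$ such that, for infinitely many $N$, there is a family of simple districts with $N$ schools, $T=O(\log N)$ periods and at most $(\log N)^\kappa$ states per school, whose members differ only in their uncertainty sets, and for which the following hold.*

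*(a) Every member has $\operatorname{Gap}(\Phi_k)\ge N/(\log N)^\kappa$ for all $k\le N/(\log N)^\kappa$.*

*(b) For every $\Phi$ of dimension at most $\exp(N/(\log N)^\kappa)$, some member has $\operatorname{Gap}(\Phi)\ge N/(\log N)^\kappa$.*

The full state space of these districts has size $\exp(O(N\log\log N))$. Part (b) is therefore optimal up to logarithmic factors in the exponent.

For the second theorem, fix $T$, $m\ge1$ and $A\ge2$. Let $K(\varepsilon)$ be the least $k$ such that $\operatorname{Gap}(\Phi_k)\le\varepsilon N$ in every district with horizon $T$, $m$ resources and at most $A$ actions per state. The numbers of schools and states are unrestricted.

**Theorem 4.2.** *For $T\ge7$ there is a constant $\kappa=\kappa(T,m,A)$ such that, for all sufficiently small $\varepsilon$,*

$$
\frac{\varepsilon^{-(2T-8)}}{(\log(1/\varepsilon))^{\kappa}}\ \le\ K(\varepsilon)\ \le\ \kappa\,\varepsilon^{-(2T-2)}\log(1/\varepsilon).
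$$

*The lower bound is attained by simple districts, padded with unused resources if $m>1$.*

## 5. Constructing the Districts

### 5.1. Readers

Let $n$ be a large power of two. Identify $G=\mathbb F_n^{\,n}$ with the bit strings of length $n\log_2n$, so that addition is bitwise. Let $\mathcal C\subset G$ be the Reed–Solomon code of polynomials of degree less than $n/2$, evaluated on $\mathbb F_n$. Any $n/2$ symbols of a uniform codeword are independent and uniform.

A word is *far* if it differs from every codeword in more than $n/4$ symbols. It is *near* if it differs from some codeword in at most $n/8$ symbols. The fraction of words that are not far is at most

$$
n^{n/2}\,2^n\,n^{n/4}/n^n\le2^{-n}. \tag{2}
$$

We use two published results.

**Fast decoding** (Justesen, 1976; see Spielman, 1996, for circuits). Boolean circuits of size $n\operatorname{polylog}n$ can encode $\mathcal C$ and correct up to $n/4$ symbol errors.

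**Short assignment testers** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008; see also Goldreich and Meir, 2007). There are constants $h\ge2$ and $\rho>0$ with the following property. For every satisfiable circuit of size $S$ with input bits $X$, there is a list of at most $S\operatorname{polylog}S$ constraints on $X$ and on auxiliary Boolean variables, each involving at most $h$ variables, such that:

- every accepted input extends to an assignment satisfying all constraints;
- an assignment whose input part is at Hamming distance $\Delta$ from the accepted inputs violates at least a fraction $\rho\Delta/|X|$ of the constraints.

Here we have written Dinur's constant-size alphabet in binary.

By decoding, re-encoding and comparing, a circuit of size $n\operatorname{polylog}n$ accepts exactly the far words. Apply the tester to this circuit, and repeat its list until there are at least $|X|/\rho$ constraints. An assignment at distance $\Delta$ from the far words now violates at least $\Delta$ constraints.

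Create one *constraint reader* for each constraint, with a *slot* for each of its variables. Create one *input reader* for each input bit, with a single slot for that variable. Let $M=n\operatorname{polylog}n$ bound the numbers of readers and of variables.

A *filling* puts a bit in every slot. It is *legal for $y$* if each constraint reader's slots satisfy its constraint and each input reader's slot holds the corresponding bit of $y$. Legal fillings always exist, since each constraint is satisfiable. A *conflict* is a pair of slots that belong to the same variable and hold different bits.

**Lemma 5.1.** *If $y$ is far, some legal filling has no conflict. If $y$ is near, every legal filling has $n/8$ disjoint conflicts.*

*Proof.* The first claim is the first property of the tester. For the second, give each variable a majority value among its slots, and let $y'$ be the input part of this assignment. Each minority slot can be paired with its own majority slot, so it suffices to count minority slots.

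Every bit where $y'$ differs from $y$ gives a minority slot in an input reader. Every violated constraint gives one in a constraint reader. Their number is therefore at least the distance from $y$ to $y'$ plus the distance from $y'$ to the far words. This is at least the distance from $y$ to the far words, which is at least $n/8$. □

### 5.2. Traders

Intuitively, the next lemma lets the district exchange any bounded payoff for its average. Below, $\bar\psi$ is the mean of $\psi$ under the uniform distribution.

**Lemma 5.2.** *Let $\mathbb F$ be a field whose order $q$ is a power of two, and let $Z\ge1$. There is a list of at most $2Z\sqrt q+2q^2$ functions $\chi_e:\mathbb F\to[-1,1]$, each of mean zero, with the following property. For every $\psi:\mathbb F\to[0,Z]$ there are signs $\sigma_e\in\{\pm1\}$ such that*

$$
\sum_e\sigma_e\chi_e(x)\ge\bar\psi-\psi(x)-q^2\qquad\text{for all }x\in\mathbb F.
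$$

*There are also signs for which the sum is identically zero.*

*Proof.* For $\alpha,\gamma\in\mathbb F$, let $\varphi_{\alpha\gamma}(x)=(-1)^{\operatorname{Tr}(\alpha x+\gamma x^3)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Choose $(\alpha,\gamma)$ uniformly.

The mean of $\varphi(x_1)\varphi(x_2)$ is 1 if $x_1=x_2$ and 0 otherwise. The mean of $\varphi(x_1)\cdots\varphi(x_4)$ is 1 if $\sum x_j=\sum x_j^3=0$ and 0 otherwise. When $\sum x_j=0$ we have

$$
\sum x_j^3=(x_1+x_2)(x_1+x_3)(x_2+x_3),
$$

so both sums vanish exactly when the four points form two equal pairs.

For $v\in\mathbb R^{\mathbb F}$, the variable $Y=\langle\varphi,v\rangle$ thus has $\mathbb EY^2=\|v\|_2^2$ and $\mathbb EY^4\le3\|v\|_2^4$. Hölder's inequality gives $\mathbb E|Y|\ge\|v\|_2/\sqrt3$. The left side is the support function of the convex set

$$
\Big\{q^{-2}\sum c_{\alpha\gamma}\varphi_{\alpha\gamma}:|c_{\alpha\gamma}|\le1\Big\},
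$$

so this set contains the Euclidean ball of radius $1/\sqrt3$.

The vector $\bar\psi-\psi$ has mean zero and norm at most $Z\sqrt q/2$. It is therefore a combination of the $\varphi_{\alpha\gamma}$ with coefficients at most $Zq^{-3/2}$ in absolute value. Subtracting means, it is a combination of the functions $\chi_{\alpha\gamma}=(\varphi_{\alpha\gamma}-\bar\varphi_{\alpha\gamma})/2$ with coefficients at most $2Zq^{-3/2}$ in absolute value.

List each $\chi_{\alpha\gamma}$ exactly $J=2\lceil Zq^{-3/2}\rceil$ times. Signs then realize any even coefficient in $[-J,J]$, including zero. Rounding the $q^2$ coefficients to even integers changes the sum by at most $q^2$. □

### 5.3. The rounds

Choose integers $\ell\ge1$ and $d\ge2$ with $d^\ell\ge M$. Let $q$ be the least power of two with $q\ge4\ell d$, and let $\mathbb F=\mathbb F_q$. Both of our parameter choices will satisfy $\ell q^2\le n/32$, which we now assume.

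Fix $d$ elements of $\mathbb F$. Give each variable a distinct *address* $(z_1,\dots,z_\ell)$ whose coordinates are among these elements. A slot inherits the address of its variable.

Add one *trader* for each function in Lemma 5.2, with $Z=n/8$. A trader's sign is $+1$ when it is funded and $-1$ otherwise. We will add *idle* schools so that the traders are at most half of the district. All sign patterns are then within budget.

We say that nature *picks* a school's next state from a set if the uncertainty set consists of all distributions on that set. This is an interval uncertainty set, with intervals $[0,1]$ and $[0,0]$. Each state records the period. Earnings that depend on a transition are recorded in the next state and paid there. Actions have no effect unless stated.

The district depends on a parameter $\theta\in G$ and evolves as follows.

**Period 1.** Each input reader draws a fair bit. We identify the joint state in period 2 with the resulting word $y\in G$.

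**Period 2.** Nature picks a filling that is legal for $y+\theta$. For each slot it also picks a polynomial $g_1$ over $\mathbb F$, of degree less than $d$, such that $g_1(z_1)$ is the slot's bit.

**Round $j=1,\dots,\ell$** takes one period.

1. The district chooses the traders' signs.
2. Nature picks an *announcement* $x_{ij}\in\mathbb F$ for each school $i$.
3. A trader $i$ with function $\chi$ and sign $\sigma$ earns $\sigma\chi(x_{ij})$. Each slot of a reader $i$ takes the new value $g_j(x_{ij})$.
4. If $j<\ell$, nature picks for each slot a polynomial $g_{j+1}$ of degree less than $d$ such that $g_{j+1}(z_{j+1})$ is the slot's new value.
5. If $j=\ell$, nature picks one more announcement $x_{i,\ell+1}$ for each school. A reader earns the number of its slots whose value differs from this announcement.

Steps 2–5 form a single transition. Every restriction on nature involves only one school's state and action, as the model requires.

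Let $R$ be the total of these earnings. For $1\le j\le\ell+1$, let $D_j$ be the number of schools whose $j$th announcement differs from a most frequent one.

**Lemma 5.3.**

*(i) If $y+\theta$ is far, nature has a randomized strategy under which all $D_j=0$ and $\mathbb ER=0$ against every policy.*

*(ii) If $y+\theta$ is near, the district can guarantee $R+h\sum_jD_j\ge n/16$.*

*(iii) For every $y$, the district can guarantee $R+h\sum_jD_j\ge0$.*

*Proof.* (i) Take a filling without conflicts. By interpolation, there is a polynomial $f$ in $\ell$ variables, of degree less than $d$ in each, whose value at every variable's address is that variable's bit.

In round $j$ nature draws $x_j$ uniformly, after the signs are chosen, and announces it to all schools. For a slot with address $z$ it uses

$$
g_j(\cdot)=f(x_1,\dots,x_{j-1},\,\cdot\,,z_{j+1},\dots,z_\ell).
$$

These picks are allowed. Every slot ends with the value $f(x_1,\dots,x_\ell)$, which nature announces last. The readers earn nothing, and every bet has mean zero.

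(ii) Let $P_0$ be a set of $n/8$ disjoint conflicts. Let $P_j$ consist of the pairs in $P_{j-1}$ whose values still differ after round $j$.

The two slots of a pair in $P_{j-1}$ have the same address and different values. Their polynomials $g_j$ are therefore distinct and agree at fewer than $d$ points. Let $\psi(x)$ count the pairs in $P_{j-1}$ whose polynomials differ at $x$. Then $0\le\psi\le n/8$ and

$$
\bar\psi\ge|P_{j-1}|-\frac{nd}{8q}.
$$

The district knows $\psi$ and uses the signs from Lemma 5.2.

Let $x^*$ be a most frequent announcement in round $j$, and let $R_j$ be the traders' earnings. A trader who hears something else changes $R_j$ by at most $2\le h$. A reader who hears something else affects at most $h$ pairs. Hence

$$
R_j+|P_j|+hD_j\ \ge\ \big(\bar\psi-\psi(x^*)-q^2\big)+\psi(x^*)\ \ge\ |P_{j-1}|-\frac{nd}{8q}-q^2 .
$$

Every pair in $P_\ell$ has a slot whose value differs from the most frequent last announcement. That slot either earns 1 or belongs to a reader counted by $D_{\ell+1}$. So the readers' earnings plus $hD_{\ell+1}$ are at least $|P_\ell|$. Adding the inequalities gives

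$$
R+h\sum_jD_j\ \ge\ \frac n8-\frac{\ell nd}{8q}-\ell q^2\ \ge\ \frac n{16}.
$$

(iii) Use the signs whose sum is identically zero. Then $R_j\ge-2D_j$, and the readers' earnings are nonnegative. □

### 5.4. Audits

In an *audit* period, every school has a nonnegative integer label $u_i$ in its state. It earns $u_i$ if funded and $-u_i$ otherwise. The action does not affect its next state.

**Lemma 5.4.** *If all labels are equal, an audit earns at most zero. In general, the district can earn at least the number of schools whose label differs from a most frequent one.*

*Proof.* The first claim holds because at most $N/2$ schools are funded. For the second, fund the $N/2$ schools with the largest labels. This earns $\sum_i|u_i-u^*|$, where $u^*$ is a median label. The sum is at least the number of labels different from $u^*$, and $u^*$ occurs no more often than a most frequent label. □

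## 6. Bounding the Gap

### 6.1. Small schools

*Proof of Theorem 4.1.* Take $d=2$ and $\ell=\lceil\log_2M\rceil$, so that $q=O(\log n)$. Add idle schools so that $N$ is even and at most half of the schools are traders. Then $n\le N\le n\operatorname{polylog}n$. All schools receive announcements.

Number the elements of $\mathbb F$ from $0$ to $q-1$. After each round, insert an audit of that round's announcements. After round $\ell$, also audit the last announcements. Multiply the audit earnings by $h$. Finally, divide all earnings by $hq$, which puts the rewards in $[-1,1]$.

The horizon is $2\ell+3$. A state stores the period, at most $h$ linear polynomials, at most two announcements and a pending earning. So each school has $\operatorname{polylog}n$ states. The parameter $\theta$ affects only the uncertainty sets in period 2.

Put $\Gamma=n/(16hq)$, which is $N/\operatorname{polylog}N$. Lemmas 5.3 and 5.4 give

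$$
V_2(y)\le0\ \text{ if }y+\theta\text{ is far},\qquad V_2(y)\ge\Gamma\ \text{ if }y+\theta\text{ is near},\qquad V_2(y)\ge0\ \text{ always}. \tag{3}
$$

By (2), $V_1(\boldsymbol s_1)\le2^{-n}NT$. Every sequence feasible in (1) satisfies

$$
W_1(\boldsymbol s_1)\ge\mathbb E_{y\in G}W_2(y)\qquad\text{and}\qquad W_2\ge V_2. \tag{4}
$$

(a) Let $k\le n/2$ and $W_2\in\Phi_k$. On $G$, the function $W_2$ is a sum of terms that each depend on at most $n/2$ symbols. Its mean is therefore the same on $G$ as on the coset $\mathcal C+\theta$. On that coset $W_2\ge V_2\ge\Gamma$. Thus

$$
\operatorname{Gap}(\Phi_k)\ge\Gamma-2^{-n}NT\ge\Gamma/2.
$$

(b) Suppose that $H_\Phi<\Gamma/8$ for every $\theta$. We show that $\dim\Phi\ge e^{n/64}/2$.

By (3) and (4), for each $\theta$ there is a function $w_\theta$ in the restriction of $\Phi$ to $G$ such that

$$
w_\theta\ge0,\qquad\mathbb E_yw_\theta(y)\le\Gamma/8,\qquad w_\theta(y)\ge\Gamma\ \text{ whenever }y+\theta\text{ is near}.
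$$

Let $Y=\{y:\mathbb E_\theta w_\theta(y)\le\Gamma\}$. By Markov's inequality, $Y$ contains at least $7/8$ of $G$. Define the matrix

$$
E(\theta,y)=w_\theta(y)\mathbf 1_Y(y)/|G|.
$$

It is nonnegative, and its row and column sums are at most $\Gamma$. Its spectral norm is therefore at most $\Gamma$. Its rank is at most $\dim\Phi$.

Let $\pi$ be the law of a uniform codeword after each symbol is independently replaced by a uniform symbol with probability $1/32$. By Markov's inequality, a word drawn from $\pi$ is near with probability at least $3/4$. Define

$$
P(\theta,y)=\pi(\theta+y)-1/|G|.
$$

This symmetric matrix is diagonalized by the characters of $G$, and the trivial character has eigenvalue zero. A character that depends on exactly $j\ge1$ symbols has eigenvalue $(31/32)^j$ times its mean on $\mathcal C$. That mean vanishes for $j\le n/2$. Hence $\|P\|\le(31/32)^{n/2}\le e^{-n/64}$.

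For independent $y$ uniform on $G$ and $z\sim\pi$, the entrywise inner product satisfies

$$
\langle E,P\rangle=\mathbb E\big[w_{y+z}(y)\mathbf 1_Y(y)\big]-\mathbb E_{\theta,y}\big[w_\theta(y)\mathbf 1_Y(y)\big]\ \ge\ \frac78\cdot\frac34\,\Gamma-\frac\Gamma8\ >\ \frac\Gamma2 .
$$

On the other hand,

$$
\langle E,P\rangle\le\operatorname{rank}(E)\,\|E\|\,\|P\|\le\dim\Phi\cdot\Gamma e^{-n/64}.
$$

This proves the claim. So if $\dim\Phi<e^{n/64}/2$, some $\theta$ has $\operatorname{Gap}(\Phi)\ge\Gamma/8-2^{-n}NT\ge\Gamma/16$. Both parts follow for a large enough $\kappa$. □

### 6.2. Fixed horizon: the lower bound

Auditing after every round would double the horizon, and labels as large as $q$ would dilute the rewards. We instead audit one short fingerprint of all the announcements. Constants in this subsection depend on $T$.

Take $\theta=0$, $\ell=T-4\ge3$ and $d=\lceil M^{1/\ell}\rceil$. Then $q=n^{1/\ell}\operatorname{polylog}n$, and $\ell q^2\le n/32$ for large $n$. Call the readers and traders *original* schools. Their number satisfies

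$$
N_0\le M+\tfrac14n\sqrt q+2q^2\le n^{1+1/(2\ell)}\operatorname{polylog}n.
$$

The rounds occupy periods $3,\dots,\ell+2$, with no audits between them. Only original schools receive announcements, and they remember all of them.

An original school's announcements form a string of $B=(\ell+1)\log_2q=O(\log n)$ bits. Let $q'$ be the least power of two with $q'\ge2B$. Regard the bits of school $i$ as the coefficients of a polynomial $\omega_i$ over $\mathbb F_{q'}$, of degree less than $B$. Two distinct such polynomials differ at no fewer than half of the points.

Add *new traders* from Lemma 5.2, for the field $\mathbb F_{q'}$ and $Z=N_0$. Add idle schools so that $N$ is even and all traders together are at most half of the district. Then $N\le n^{1+1/(2\ell)}\operatorname{polylog}n$. Two periods remain.

**Period $\ell+3$.** The district chooses the new traders' signs. Nature picks a label $(\xi_i,\eta_i)\in\mathbb F_{q'}^2$ for every school, subject to $\eta_i=\omega_i(\xi_i)$ for original schools. A new trader earns $\sigma\chi(\xi_i)$.

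**Period $\ell+4$.** The labels, numbered from $0$ to $q'^2-1$, are audited. The audit earnings are doubled.

Let $R'$ be the total of the new bets and the doubled audit. The district receives $R+4h(\ell+1)R'$. We divide all earnings by a number $\Lambda=O(\log^2n)$ to put the rewards in $[-1,1]$.

Suppose that $y$ is far. Nature follows Lemma 5.3(i), so all original schools hold the same polynomial $\omega$. It then draws $\xi$ uniformly and gives every school the label $(\xi,\omega(\xi))$. Thus $V_2(y)\le0$.

Suppose that $y$ is near. The district follows Lemma 5.3(ii). Let $\Delta$ count the original schools whose polynomial differs from a most frequent one. Then $\Delta\ge D_j$ for every $j$.

Take a maximal set of disjoint pairs of original schools with different polynomials. The unpaired schools share one polynomial, so there are at least $\Delta/2$ pairs. Let $\psi(\xi)$ count the pairs whose polynomials differ at $\xi$. Then $\bar\psi\ge\Delta/4$, and the district uses the signs of Lemma 5.2 for $\psi$.

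Let $(\xi^*,\eta^*)$ be a most frequent label, and let $D'$ count the new traders with another label. Each pair counted by $\psi(\xi^*)$ also contains a school with another label. By Lemmas 5.2 and 5.4,

$$
R'\ \ge\ \big(\bar\psi-\psi(\xi^*)-q'^2-2D'\big)+2\big(\psi(\xi^*)+D'\big)\ \ge\ \Delta/4-q'^2 .
$$

Consequently, for large $n$,

$$
R+4h(\ell+1)R'\ \ge\ R+h\sum_jD_j-O(\log^2n)\ \ge\ n/32 .
$$

So $V_2(y)\ge n/(32\Lambda)$ for near $y$. The argument for Theorem 4.1(a) now gives

$$
\frac{\operatorname{Gap}(\Phi_{n/2})}N\ \ge\ \frac{n/(32\Lambda)-2^{-n}NT}{N}\ \ge\ \frac{n^{-1/(2\ell)}}{\operatorname{polylog}n}.
$$

Choose $n$ to be the largest power of two below $\varepsilon^{-2\ell}/(\log(1/\varepsilon))^{\kappa'}$. For a large enough constant $\kappa'$, the right side exceeds $\varepsilon$, so $K(\varepsilon)>n/2$. Since $2\ell=2T-8$, this proves the lower bound in Theorem 4.2. □

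### 6.3. Fixed horizon: the upper bound

Constants in this subsection depend only on $T$, $m$ and $A$. We use the following form of Hoeffding's maximal inequality. If each of $X_1,\dots,X_J$ is a sum of $n$ independent, centered terms of size $O(1)$, then

$$
\mathbb E\max_j|X_j|=O\big(\sqrt{n\log(2J)}\big). \tag{5}
$$

The different sums need not be independent.

Let $\delta>0$ be small and $k=\lceil\delta^{-(2T-2)}\log(1/\delta)\rceil$. If $N\le k$, then $\operatorname{Gap}(\Phi_k)=0$. Assume that $N>k$.

**Lemma 6.1.** *For $2\le t\le T$ there is a finite family $\mathcal F_t$ of functions $w(\boldsymbol s)=\sum_iw_i(\boldsymbol s[i])$, with all $|w_i|=O(1)$, such that*

$$
\log|\mathcal F_t|=O\big(\delta^{-2(T-t)}\log(1/\delta)\big)\qquad\text{and}\qquad\Big\|V_t-\min_{w\in\mathcal F_t}w\Big\|_\infty=O(\delta N).
$$

*Proof.* We use backward induction from $\mathcal F_{T+1}=\{0\}$. Write $\mathcal F=\mathcal F_{t+1}$, and note that $\log(2|\mathcal F|)=O(\delta^2N)$. For $w\in\mathcal F$ put

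$$
Q^w_i(s,a)=r_i(s,a)+\min_{p\in\mathbb P^i_{s,a}}\sum_up[u]\,w_i(u).
$$

Let $L=O(1)$ bound the absolute values of these numbers.

*Nature's step.* By (5), under any product distribution, $\mathbb E\min_ww$ and $\min_w\mathbb Ew$ differ by $O(\delta N)$. Minimize over nature's choice and exchange the two minima. Since each $w$ is separable,

$$
V_t(\boldsymbol s)=\max_{\boldsymbol a\in\bar{\boldsymbol A}_t(\boldsymbol s)}\ \min_{w\in\mathcal F}\ \sum_iQ_i^w(\boldsymbol s[i],\boldsymbol a[i])+O(\delta N). \tag{6}
$$

*The district's step.* Let $U(\boldsymbol s)$ be the linear relaxation of the maximum in (6). Each school chooses a distribution over its actions, and both the costs and the $Q_i^w$ are averaged over this distribution. We show that the relaxation gains only $O(\delta N)$.

Start from an optimal relaxed solution. Move to a zero-cost action all probability on actions that use more than $\boldsymbol b_t[j]/(\delta N)$ of some resource $j$. The total probability moved is at most $m\delta N$. Then move a fraction $\delta$ of every school's distribution to a zero-cost action. These changes alter the objective by $O(\delta N)$.

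Now draw the actions independently. The use of resource $j$ has mean at most $(1-\delta)\boldsymbol b_t[j]$ and variance at most $\boldsymbol b_t[j]^2/(\delta N)$. By Chebyshev's inequality, the draw is infeasible with probability at most $m/(\delta^3N)\le m\delta$. In that event use zero-cost actions instead. By (5), the expected objective is at least $U(\boldsymbol s)-O(\delta N)$. Hence $V_t=U+O(\delta N)$.

*Prices.* By linear programming duality, $U(\boldsymbol s)$ is the minimum, over distributions $\nu$ on $\mathcal F$ and prices $\lambda\ge0$, of

$$
w^{\nu,\lambda}(\boldsymbol s)=\sum_i\Big[\frac{\lambda\cdot\boldsymbol b_t}N+\max_a\Big(\mathbb E_{w\sim\nu}Q_i^w(\boldsymbol s[i],a)-\lambda\cdot C_t^i(\boldsymbol s[i],a)\Big)\Big].
$$

Each inner maximum lies in $[-L,L]$, because costs are nonnegative and a zero-cost action exists. Since $U\le LN$, optimal prices satisfy $\lambda\cdot\boldsymbol b_t\le2LN$.

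Round each $\lambda[j]$ up to a multiple of $\delta N/\boldsymbol b_t[j]$. This adds at most $m\delta N$ and leaves $O(\delta^{-m})$ possible price vectors. Next replace $\nu$ by the empirical distribution of $\lceil\delta^{-2}\rceil$ independent samples. By (5), applied to a school's at most $A$ actions, each school's term rises by $O(\delta)$ in expectation. So some sample raises the total by $O(\delta N)$.

Let $\mathcal F_t$ consist of the functions $w^{\nu,\lambda}$ for all such rounded prices and all empirical distributions of this size. Every member is at least $U$, and at every state some member is at most $U+O(\delta N)$. The individual terms are $O(1)$. Finally,

$$
\log|\mathcal F_t|\le O(\log(1/\delta))+\lceil\delta^{-2}\rceil\log|\mathcal F_{t+1}|,
$$

which gives the stated size. □

We now sample schools. For independent uniform indices $i_1,\dots,i_k$ and $2\le t\le T$, define

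$$
\widehat W_t(\boldsymbol s)=\mathbb E\ \min_{w\in\mathcal F_t}\ \frac Nk\sum_{j=1}^kw_{i_j}(\boldsymbol s[i_j]).
$$

This is an average of functions of at most $k$ schools, so it belongs to $\Phi_k$. Since $\log(2|\mathcal F_t|)=O(\delta^2k)$, inequality (5) and Lemma 6.1 give $\|\widehat W_t-V_t\|_\infty\le\eta$ for some $\eta=O(\delta N)$.

Set $W_t=\widehat W_t+(2(T-t)+1)\eta$ for $2\le t\le T$. Then

$$
\mathcal B_tW_{t+1}\ \le\ V_t+2(T-t)\eta\ \le\ W_t\ \le\ V_t+2(T-t+1)\eta .
$$

Let $W_1(\boldsymbol s)$ be $(\mathcal B_1W_2)(\boldsymbol s_1)$ plus a large multiple of the number of schools at which $\boldsymbol s$ differs from $\boldsymbol s_1$. This function lies in $\Phi_1$ and dominates $\mathcal B_1W_2$.

The sequence is feasible in (1), so $\operatorname{Gap}(\Phi_k)\le2(T-1)\eta=O(\delta N)$. Taking $\delta$ to be a small constant multiple of $\varepsilon$ completes the proof of Theorem 4.2. □

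## 7. Discussion and Conclusion

On simple districts with a logarithmic horizon, separable functions have error $O(\sqrt N\log^2N)$ when the transitions are known. With interval uncertainty, they can have error $N/\operatorname{polylog}N$. So can every approximation that couples up to $N/\operatorname{polylog}N$ schools. For a fixed horizon, a number of schools independent of $N$ suffices for error $\varepsilon N$, but in the worst case each additional period costs a factor of about $\varepsilon^{-2}$.

The obstacle is not specific to the Bellman inequalities in (1). In the districts of Theorem 4.1, $V_2$ has mean almost zero on $G$ and mean at least $\Gamma$ on a coset of $\mathcal C$. Hence no function in $\Phi_{n/2}$ approximates it uniformly within $\Gamma/3$, however that function is fitted.

Our results concern value function approximations, and they do not bound the loss of a policy that is greedy with respect to one. The districts use wide intervals, and those in Section 6.2 have state spaces that grow rapidly with $1/\varepsilon$. It remains open to close the gap between the exponents $2T-8$ and $2T-2$, and to remove the logarithmic factors from Theorem 4.1.

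## References

Adelman, D., A. J. Mersereau. 2008. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* **56** 712–727.

Allender, E., S. Arora, M. Kearns, C. Moore, A. Russell. 2002. A note on the representational incompatibility of function approximation and factored dynamics. *Advances in Neural Information Processing Systems* **15**.

Alon, N., L. Babai, A. Itai. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* **7** 567–583.

Althöfer, I. 1994. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* **199** 339–355.

Babai, L., L. Fortnow, C. Lund. 1991. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* **1** 3–40.

Bazzi, L. 2009. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing* **38** 2220–2272.

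Ben-Sasson, E., M. Sudan. 2008. Short PCPs with polylog query complexity. *SIAM Journal on Computing* **38** 551–607.

Berger, B. 1997. The fourth moment method. *SIAM Journal on Computing* **26** 1188–1207.

Bertsimas, D., J. Niño-Mora. 2000. Restless bandits, linear programming relaxations, and a primal-dual index heuristic. *Operations Research* **48** 80–90.

Brown, D. B., J. E. Smith. 2020. Index policies and performance bounds for dynamic selection problems. *Management Science* **66** 3029–3050.

Brown, D. B., J. Zhang. 2023. On the strength of relaxations of weakly coupled stochastic dynamic programs. *Operations Research* **71** 2374–2389.

de Farias, D. P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. *Operations Research* **51** 850–865.

Delgado, K. V., S. Sanner, L. N. de Barros. 2011. Efficient solutions to factored MDPs with imprecise transition probabilities. *Artificial Intelligence* **175** 1498–1527.

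Dimitrov, N. B., S. Dimitrov, S. Chukova. 2014. Robust decomposable Markov decision processes motivated by allocating school budgets. *European Journal of Operational Research* **239** 199–213.

Dinur, I. 2007. The PCP theorem by gap amplification. *Journal of the ACM* **54**(3), Article 12.

Goldreich, O., O. Meir. 2007. Bridging a small gap in the gap amplification of assignment testers. ECCC TR05-046, Comment 3.

Guestrin, C., D. Koller, R. Parr, S. Venkataraman. 2003. Efficient solution algorithms for factored MDPs. *Journal of Artificial Intelligence Research* **19** 399–468.

Hu, W., P. Frazier. 2017. An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205.

Justesen, J. 1976. On the complexity of decoding Reed–Solomon codes. *IEEE Transactions on Information Theory* **22** 237–238.

Krause, M. 1996. Geometric arguments yield better bounds for threshold circuits and distributed computing. *Theoretical Computer Science* **156** 99–117.

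Lipton, R. J., N. E. Young. 1994. Simple strategies for large zero-sum games with applications to complexity theory. *Proceedings of STOC*, 734–740.

Lund, C., L. Fortnow, H. Karloff, N. Nisan. 1992. Algebraic methods for interactive proof systems. *Journal of the ACM* **39** 859–868.

Schnitzer, Y., A. Abate, D. Parker. 2025. Efficient solution and learning of robust factored MDPs. arXiv:2508.00707.

Spielman, D. A. 1996. Highly fault-tolerant parallel computation. *Proceedings of FOCS*, 154–163.

## Appendix A. Known Transitions

We recall the standard argument that $\operatorname{Gap}(\Phi_1)\le T^2\sqrt N$ in a simple district with known transitions.

Let $U$ be the optimal value when each period's budget need only hold in expectation. This is a linear program, and independent randomized policies for the schools attain its value. By duality, $U$ is the best Lagrangian bound, so $H_{\Phi_1}\le U$.

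Run these policies. Whenever more than $N/2$ schools request funding, drop the excess schools and never fund them again. Couple this process with the unconstrained one, so that each school has the same trajectory in both until it is dropped.

In each period, the number of unconstrained requests has mean at most $N/2$ and standard deviation at most $\sqrt N/2$. At most $T\sqrt N/2$ schools are therefore dropped in expectation. Each loses at most $2T$, which gives $V_1(\boldsymbol s_1)\ge U-T^2\sqrt N$. □
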